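# A conditional central limit theorem for functional sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension reduction through distance covariance assumes that the indices are independent of all projections of the predictor that are uncorrelated with them. For non-Gaussian random functions, this has been justified by analogy with finite-dimensional results on conditional moments. We show that the analogy fails in general, and we prove a theorem that replaces it. Suppose that the standardized scores are log-concave, or a Lipschitz image of a log-concave vector, and that the indices are drawn from a Gaussian law of effective dimension $r$. Then the indices are asymptotically Gaussian conditionally on any $J=o(r)$ uncorrelated projections. These projections may be chosen anywhere in the infinite-dimensional space after the indices are known. At any fixed noise level, the largest mutual information is at most of order $J/r$, up to a power of $\log(r/J)$. For Lipschitz images of Gaussian vectors the exact order is $(J/r)\log(er/J)$. The threshold $J=o(r)$ is sharp, and it holds without noise for smooth log-concave laws. As an application, a distance covariance procedure recovers the index space without the independence assumption.

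## 1. Introduction

Many regression problems have a curve as the predictor, and the curve is often far from Gaussian. Growth curves are monotone, concentration curves are positive, and the paths of a nonlinear diffusion may be multimodal. Functional sufficient dimension reduction summarizes such a curve $X$ by the indices in the model

$$Y=g(\langle\eta_1,X\rangle,\ldots,\langle\eta_K,X\rangle,\varepsilon),$$

where the link $g$ is unknown.

Methods that avoid estimating $g$ need an assumption on $X$. Functional sliced inverse regression [11] needs linear conditional means, and so does its optimality theory [6]. Yang and Xu [26], following Sheng and Yin [20, 21], maximize distance covariance instead. They assume that the indices are independent of every finite collection of projections uncorrelated with them. This is true for Gaussian processes. For other processes they argue that it holds asymptotically because the dimension is high.

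That argument belongs to a long line of work. Most projections of a high-dimensional vector are nearly Gaussian under mild conditions [9], in particular for log-concave laws [13]. Hall and Li [12] proved that conditional means given most projections are nearly linear. Leeb [15] added conditional variances, and Steinberger and Leeb [23] gave error bounds for several indices. Reeves [19] proved conditional central limit theorems in which the conditioning variable is independent of the random projection matrix.

None of these results gives the independence assumption. It concerns whole conditional laws, and it involves arbitrarily many projections. Those projections may depend on the indices, and they range over an infinite-dimensional space.

In this article we determine how much of the assumption is true. The answer depends on the effective dimension $r$ of the law from which the indices are drawn. For log-concave random functions and their Lipschitz images, typical indices are asymptotically independent of **any** $o(r)$ uncorrelated projections taken jointly, and this range cannot be enlarged. The bounds do not involve the ambient dimension. We also construct a process with sub-Gaussian projections and concentrated quadratic forms for which the assumption fails, by a fixed amount, for every index.

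The proof uses Stein kernels, built from a semigroup as in [5, 18]; see [7, 10] for their existence under a Poincaré inequality. The passage from a Stein bound to Fisher information follows an idea of [14]. The new step is to view a bounded approximate Stein kernel as a three-way tensor and to bound all three of its matrix flattenings, free of dimension. The noncommutative Khintchine inequality then controls all conditioning subspaces at once.

Section 2 states the population results, and Section 3 applies them to estimation. Section 4 gives examples and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Methodology

### 2.1. Distance covariance

For random vectors $U\in\mathbb R^p$ and $V\in\mathbb R^q$, the squared distance covariance [24] is

$$\mathcal V^2(U,V)=c_{p,q}\int\frac{|f_{UV}(t,s)-f_U(t)f_V(s)|^2}{|t|^{1+p}|s|^{1+q}}\,dt\,ds,$$

where $f$ denotes a characteristic function. The sample version $\mathcal V_n^2$ is its value at the empirical law. We use three properties.

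1. $\mathcal V^2(U,V)=0$ exactly when $U$ and $V$ are independent.
2. $\mathcal V^2(cU,V)=|c|\mathcal V^2(U,V)$, and $\mathcal V^2(U+N,V)\le\mathcal V^2(U,V)$ if $N$ is independent of $(U,V)$.
3. $\mathcal V^2$ is weakly continuous on laws with uniformly bounded variances.

The last follows by dominated convergence, since the numerator is at most $(1-|f_U(t)|^2)(1-|f_V(s)|^2)$.

### 2.2. Functional predictors and random indices

Let $X$ be a square integrable random element of $L_2([0,1])$ with injective covariance operator $\Sigma_X$. Fix a basis $\phi_1,\phi_2,\ldots$, for example the eigenfunctions of $\Sigma_X$. Gram–Schmidt orthonormalization of the variables $\langle\phi_j,X-EX\rangle$ gives the standardized scores $Z=(Z_1,Z_2,\ldots)$.

Centred linear functionals of $X$, and their mean square limits, have the form $a\cdot Z$ with $a\in\ell_2$. In these coordinates the covariance inner product $\langle\cdot,\Sigma_X\cdot\rangle$ is that of $\ell_2$. A *$J$-frame* is an orthonormal system $B=(b_1,\ldots,b_J)$ in $\ell_2$, and $B^\top Z=(b_j\cdot Z)_{j\le J}$. The assumption of [26] on a $K$-frame $\eta$ reads as follows.

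**Condition 1.** For every $J$ and every $J$-frame $B$ orthogonal to $\eta$, the vectors $U=\eta^\top Z$ and $V=B^\top Z$ are independent.

To give meaning to "typical indices", let $Q$ be a positive semidefinite operator on $\ell_2$ with

$$\operatorname{tr}Q=1,\qquad r=1/\|Q\|.$$

Here $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ will be the Hilbert–Schmidt norm. Draw $\xi_1,\ldots,\xi_K$ independently from $N(0,Q)$, and let $\eta$ be a frame with the same span. The uniform law on frames in the span of the first $D$ basis functions is the case $Q=I_D/D$, for which $r=D$.

Let $\mathcal E$ be the event that the Gram matrix of the $\xi_k$ has no eigenvalue below $1/2$. Its expected squared Hilbert–Schmidt distance from $I_K$ is $(K^2+K)\operatorname{tr}Q^2$, so $P(\mathcal E^c)\le8K^2/r$. All laws of projections below are computed with $\eta$ held fixed, and $E_\xi$ averages over the indices.

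Our assumption concerns the predictor alone.

**Condition 2.** There are constants $\kappa\ge1$ and $L$ such that, for every $N$, the vector $(Z_1,\ldots,Z_N)$ is a limit in law of vectors $\Phi(W)$. Here $\Phi$ is $L$-Lipschitz, and $W$ is a log-concave vector of any dimension satisfying the Poincaré inequality $\operatorname{Var}h(W)\le\kappa E|\nabla h(W)|^2$.

We call $X$ *log-concave* if $B^\top Z$ has a density $e^{-\Psi}$ with $\Psi$ convex for every frame $B$. We call it *$\beta$-smooth*, with $\beta\ge1$, if in addition every such $\nabla\Psi$ is $\beta$-Lipschitz.

The recent proofs of the Kannan–Lovász–Simonovits conjecture [3, 2] give a universal Poincaré constant for log-concave vectors with identity covariance. Hence every log-concave $X$ satisfies Condition 2 with $L=1$ and a universal $\kappa$. This is our only use of that theorem.

### 2.3. Conditional normality of typical indices

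For $1\le J\le r$, put

$$\omega(J)=\kappa^3L^6\,\frac Jr\,\log^{\nu}\frac{er}{J}.$$

Take $\nu=3$ in general, and $\nu=1$ if the vectors $W$ in Condition 2 are standard Gaussian.

For $a\in\ell_2$, let $\delta_J(a)$ be the least $\delta$ such that

$$\Big|E\big[(a\cdot Z)f(B^\top Z)-(B^\top a)\cdot\nabla f(B^\top Z)\big]\Big|\le\delta\,\big(E\|\nabla^2f(B^\top Z)\|_F^2\big)^{1/2}\tag{1}$$

for all $J$-frames $B$ and all bounded smooth $f$ with bounded derivatives. The seminorm $\delta_J$ measures the failure of Gaussian integration by parts along $a$, over all functions of $J$ projections.

**Proposition 2.1.** *Under Condition 2, if $\xi\sim N(0,Q)$ and $1\le J\le r$, then $E_\xi\,\delta_J(\xi)^2\le300\,\omega(J)$.*

We now pass to conditional laws. Let $U=\eta^\top Z$ and $V=B^\top Z$, with $B$ orthogonal to $\eta$. For $0\le\sigma<1$, set

$$(U_\sigma,V_\sigma)=\sqrt{1-\sigma^2}\,(U,V)+\sigma G,$$

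where $G$ is an independent standard Gaussian vector. With $\gamma_K=N(0,I_K)$, define

$$H_\sigma(\eta,B)=E\,\mathrm{KL}\big(\operatorname{law}(U_\sigma\mid V_\sigma)\,\|\,\gamma_K\big)=I(U_\sigma;V_\sigma)+\mathrm{KL}\big(\operatorname{law}(U_\sigma)\,\|\,\gamma_K\big),$$

where $I$ is mutual information. Thus $H_0=0$ for all $B$ exactly when $U$ is Gaussian and Condition 1 holds.

**Theorem 2.2.** *Assume Condition 2 and $d=J+K\le r$. Let the suprema run over all $J$-frames $B$ orthogonal to $\eta$. There is a universal constant $C$ such that the following hold.*

*(i) For every $0<\sigma<1$,*
$$E_\xi\Big[1_{\mathcal E}\sup_BH_\sigma(\eta,B)\Big]\le C\sigma^{-4}K\omega(d).$$

*(ii) If $X$ is log-concave and $\beta$-smooth, then*
$$E_\xi\Big[1_{\mathcal E}\sup_BH_0(\eta,B)\Big]\le C(\beta K)^{4/3}\omega(d)^{1/3}.$$

*(iii) If $X$ is log-concave, then*
$$E_\xi\Big[1_{\mathcal E}\sup_B d_{TV}\big(\operatorname{law}(U,V),\ \gamma_K\otimes\operatorname{law}(V)\big)\Big]\le Cd^{2/3}\{K\omega(d)\}^{1/6}.$$

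For fixed $K$, the bounds in (i) and (ii) vanish whenever $J=o(r)$. Part (iii) needs neither noise nor smoothness, and it allows $J$ up to $r^{1/5}$, apart from logarithms.

With $J=1$, part (iii) and the Cauchy–Schwarz inequality show that $E|E(V\mid U)|$ and $E|E(V^2\mid U)-1|$ tend to zero uniformly over the orthogonal complement of $\eta$. The theorem therefore also supports the linearity and constant variance assumptions of functional inverse regression.

**Proposition 2.3.** *Let the scores be i.i.d. and non-Gaussian, with finite fourth moment. Let $K=1$ and $Q=I_r/r$, and fix $0\le\sigma<1$. There is $c>0$ such that, for all large $r$ and all $1\le J\le r$,*
$$E_\xi\Big[1_{\mathcal E}\sup_B I(U_\sigma;V_\sigma)\Big]\ge c\,\frac Jr\log\frac{er}J.$$
*If the scores are uniform and $J/\sqrt r\to\infty$, then for a suitable $B$ the noiseless vector $V$ determines $U$ up to $o_P(1)$.*

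Uniform scores are Lipschitz functions of Gaussian variables, so the rate in Theorem 2.2(i) with $\nu=1$ is exact. Independent logistic scores are smooth and log-concave, so the range $J=o(r)$ in (ii) is also sharp. The second assertion shows that this range requires either noise or smoothness.

The next result shows that concentration of linear and quadratic forms cannot replace Condition 2.

**Proposition 2.4.** *There is a random function with uniformly bounded scores and the following properties. The variables $a\cdot Z$, $|a|=1$, are uniformly sub-Gaussian. Every finite symmetric matrix $A$ satisfies $\operatorname{Var}(Z^\top AZ)\le C\|A\|_F^2$. Nevertheless,*
$$\inf_{|\eta|=1}\ \sup_{|b|=1,\ b\perp\eta}\mathcal V^2(\eta\cdot Z,\,b\cdot Z)>0.$$

## 3. Estimation

We now remove Condition 1 from the consistency theory. For each $n$, draw $\eta$ from an operator $Q_n$ of effective dimension $r_n$. Given $\eta$, observe $n$ independent copies of $(X,Y)$, where $Y=g(\eta^\top Z,\varepsilon)$ and $\varepsilon$ is independent of $X$. The number $K$, the link and the law of $\varepsilon$ are fixed.

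**Condition 3.** Let $G\sim\gamma_K$ be independent of $\varepsilon$, and put $Y^\circ=g(G,\varepsilon)$. The link is bounded, and $g(\cdot,\varepsilon)$ is almost surely continuous at $G$. There is no unit vector $a$ for which $a\cdot G$ is independent of $(Y^\circ,(I-aa^\top)G)$.

Boundedness can be arranged by transforming the response. The last requirement says that no index is redundant.

The procedure is as follows.

1. Form $\theta_i=(\langle\phi_j,X_i\rangle)_{j\le D}$ and their sample covariance matrix $\widehat\Sigma$.
2. Let $\widehat b_1$ maximize $\mathcal V_n^2(b^\top\theta,Y)$ subject to $b^\top\widehat\Sigma b=1$.
3. Given $\widehat b_1,\ldots,\widehat b_k$, let $\widehat b_{k+1}$ maximize
$$\mathcal V_n^2\big(b^\top\theta,\ (Y,\widehat b_1^\top\theta,\ldots,\widehat b_k^\top\theta)\big)$$
subject to $b^\top\widehat\Sigma b=1$ and $b^\top\widehat\Sigma\widehat b_j=0$ for $j\le k$.

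Write $\widehat v_k$ for the $k$th maximum. For $K=1$ this is the estimator of [26] with a fixed basis. For larger $K$, the directions already found are placed beside the response, a device also used for Gaussian multi-index models in [8].

**Theorem 3.1.** *Assume Conditions 2 and 3, and suppose that*
$$r_n\to\infty,\qquad D_n/n\to0,\qquad \sum_{j>D_n}(Q_n)_{jj}\to0.$$
*Let $P_n$ and $\widehat P_n$ be the orthogonal projections, in the covariance inner product, onto the true index space and the span of the first $K$ estimated directions. Then $\|\widehat P_n-P_n\|_F\to0$ in probability. Moreover, $\widehat v_{K+1}\to0$ in probability, while $P(\min_{k\le K}\widehat v_k>c)\to1$ for some $c>0$.*

In particular, stopping at the first maximum below a sufficiently small fixed threshold recovers $K$.

## 4. Examples

### 4.1. Log-concave curves and independent scores

A Gaussian process conditioned on a convex set of positive probability is log-concave. This covers monotonicity, positivity and band constraints whenever they have positive probability. Reweighting a Gaussian law by $e^{-F}$, with $F$ convex, also gives a log-concave process. The scores in these examples are generally dependent.

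Independent scores satisfy Condition 2 if they are uniformly Lipschitz functions of Gaussian or Laplace variables. They may be skewed or multimodal.

### 4.2. Nonlinear diffusions

Let $dX_t=b(X_t)\,dt+dw_t$ on $[0,1]$, where $X_0=0$, $w$ is Brownian motion and $|b'|\le\lambda$. Every linear functional of $X$ has the form $\int k\,dX$.

By Girsanov's theorem, translation of $X$ along $t\mapsto\int_0^tk$ has Fisher information at most $(1+\lambda)^2\|k\|_2^2$. The Cramér–Rao inequality then gives

$$\operatorname{Var}\int k\,dX\ge\|k\|_2^2/(1+\lambda)^2.$$

By Gronwall's inequality, replacing $w$ by $w+h$ changes $\int k\,dX$ by at most $(1+\lambda e^\lambda)\|k\|_2\|h'\|_2$. Taking conditional expectations given finitely many Gaussian coordinates of $w$ verifies Condition 2 with

$$\kappa=1,\qquad L=(1+\lambda)(1+\lambda e^\lambda),\qquad \nu=1.$$

## 5. Concluding remarks

For a broad class of non-Gaussian curves, the independence assumption holds approximately for typical indices and up to $o(r)$ competing projections. The relevant dimension is that of the law of the indices. Infinite dimensionality of the curve gives no such guarantee, and our results do not cover an index concentrated on a few scores.

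Two quantitative questions remain. We do not know whether $\nu=1$ is valid for all log-concave laws. For nonsmooth log-concave laws without noise, the largest admissible $J$ lies between $r^{1/5}$ and $r^{1/2}$, up to logarithms. Theorem 3.1 concerns fully observed curves, a fixed basis and the covariance norm.

## 6. Appendix

For a random variable, $\|\cdot\|_p$ denotes its $L_p$ norm. Standard facts on diffusion semigroups and functional inequalities can be found in [1].

*Proof of Proposition 2.1.*

**Step 1: reduction to a smooth finite-dimensional law.** For a centred vector with covariance $\Gamma$, define $\delta_J$ by (1) with $B^\top\Gamma a$ in place of $B^\top a$.

For fixed $f$, both sides of (1) are continuous in $a$ and $B$. They are also continuous under weak convergence of laws with uniformly exponential tails, which the Poincaré inequality provides. Thus it suffices to test finitely supported frames, and $\delta_J$ is lower semicontinuous under these approximations.

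By Fatou's lemma, we may keep only the first $N$ coordinates of $Z$ and $\xi$, so that $\operatorname{tr}Q\le1$ and $\|Q\|\le1/r$. We may then assume $Z=\Phi(W)$ and $EZ=0$.

We may also mollify $\Phi$ and replace $W$ by $\sqrt{1-s^2}\,W+sG$, with $s\downarrow0$. These operations preserve $L$, $\kappa$ and log-concavity. So $W$ has a density $e^{-\Psi}$, where $\Psi$ is smooth and convex with bounded Hessian.

**Step 2: a bounded approximate Stein kernel.** Let $P_t$ be the semigroup generated by $\Delta-\nabla\Psi\cdot\nabla$. By convexity, two copies of this diffusion driven by the same Brownian motion never move apart. Therefore the vector-valued map $P_t\Phi$ is $L$-Lipschitz.

For $T>0$ define the following, evaluated at $W$, where $\mathrm D$ denotes the Jacobian:

$$A=\int_0^T\mathrm D(P_t\Phi)\,dt,\qquad \tau=A\,(\mathrm D\Phi)^\top,\qquad R=P_T\Phi.$$

Then

$$\|A\|\le LT,\qquad\|\tau\|\le L^2T,\qquad E(a\cdot R)^2\le\kappa L^2e^{-2T/\kappa}|a|^2.\tag{2}$$

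The last bound is the decay of variance under the Poincaré inequality. Integration by parts gives, for every $h$ in the Sobolev space $H^1(e^{-\Psi})$,

$$E[(Z-R)h(W)]=E[A\nabla h(W)].\tag{3}$$

**Step 3: the three flattenings.** Let $\mathcal H$ be the Hilbert space of centred functions in $H^1(e^{-\Psi})$, with norm $\|\nabla h\|_2$. For $a\in\mathbb R^N$ define

$$M(a):\mathcal H\to\mathbb R^N,\qquad M(a)h=E[h(W)\tau^\top a].$$

Let $e_j$ be an orthonormal eigenbasis of $Q$, with eigenvalues $q_j$. Put $M_j=M(e_j)$ and $m=\sqrt\kappa L^2(T+4\kappa)$. We claim that

$$\|M(a)\|_F^2\le m^2|a|^2,\qquad\sum_j\|M_j^*b\|_{\mathcal H}^2\le m^2|b|^2,\qquad\sum_j|M_jh|^2\le m^2\|h\|_{\mathcal H}^2.\tag{4}$$

The functional $h\mapsto E[h\zeta]$ has squared norm at most $\kappa E\zeta^2$ on $\mathcal H$. Hence the first two expressions in (4) are at most $\kappa E|\tau^\top a|^2$ and $\kappa E|\tau b|^2$, and (2) bounds both.

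The third expression equals $\|E[h\tau]\|_F^2$. By density, take $h$ to be a compactly supported smooth function plus a constant. For an $N\times N$ matrix $F$, apply the $j$th coordinate of (3) to $h\,(FZ)_j$ and sum over $j$. Since $Eh=0$, this gives

$$E[h\operatorname{tr}(F^\top\tau)]=\operatorname{Cov}\big(h,(Z-R)\cdot FZ\big)-E[(FZ)^\top A\nabla h].\tag{5}$$

The vectors $Z$ and $Z-R$ are centred, with Lipschitz constants $L$ and $2L$. The Poincaré inequality yields

$$E|FZ|^2\le\kappa L^2\|F\|_F^2,\qquad E|F^\top(Z-R)|^2\le4\kappa L^2\|F\|_F^2.$$

So the last term in (5) is at most $\sqrt\kappa L^2T\|F\|_F\|h\|_{\mathcal H}$ in absolute value. Also,

$$\nabla\{(Z-R)\cdot FZ\}=(\mathrm D\Phi-\mathrm DR)^\top FZ+(\mathrm D\Phi)^\top F^\top(Z-R)$$

has $L_2$ norm at most $4\sqrt\kappa L^2\|F\|_F$. Applying the Poincaré inequality to both factors bounds the covariance in (5) by $4\kappa^{3/2}L^2\|F\|_F\|h\|_{\mathcal H}$. Taking the supremum over $\|F\|_F\le1$ proves (4).

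**Step 4: singular values.** We use the noncommutative Khintchine inequality [16, 4]. If $S=\sum_jG_jS_j$, with fixed matrices $S_j$ and independent standard normal $G_j$, then for every integer $p\ge1$,

$$E\operatorname{tr}(SS^*)^p\le(2p-1)!!\,\max\Big\{\operatorname{tr}\Big(\sum_jS_jS_j^*\Big)^p,\ \operatorname{tr}\Big(\sum_jS_j^*S_j\Big)^p\Big\}.$$

Apply it with the finite-rank operators $S_j=\sqrt{q_j}M_j$, so that $S$ has the law of $M(\xi)$. By (4), both sums have trace at most $m^2$ and operator norm at most $m^2/r$. Since $(2p-1)!!\le p^p$, the right side is at most $p^pm^{2p}r^{1-p}$.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $M(\xi)$. Put $\ell=\log(er/J)$ and $p=\lceil\ell\rceil$. The Hölder and Jensen inequalities give

$$E_\xi\sum_{k\le J}s_k^2\le p\,m^2(J/r)^{1-1/p}\le2e\,m^2\ell\,J/r.\tag{6}$$

**Step 5: conclusion.** Fix $B$ and $f$. Regard $f$ as the function $z\mapsto f(B^\top z)$ on $\mathbb R^N$, and set

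$$\widetilde f(z)=f(z)-Ef(Z)-z\cdot E\nabla f(Z).$$

By (3), the expectation on the left of (1), with $a=\xi$, is

$$E[(\xi\cdot Z)\widetilde f(Z)]=E[\xi^\top\tau\nabla\widetilde f(Z)]+E[(\xi\cdot R)\widetilde f(Z)].$$

Write $\Lambda^2=E\|\nabla^2f(Z)\|_F^2$. We have $\nabla\widetilde f(Z)=\sum_{k\le J}h_kb_k$, where $h_k\in\mathcal H$ and $\sum_k\|h_k\|_{\mathcal H}^2\le L^2\Lambda^2$. The first term is therefore $\sum_kb_k\cdot M(\xi)h_k$. Its absolute value is at most

$$L\Lambda\Big(\sum_{k\le J}\|M(\xi)^*b_k\|_{\mathcal H}^2\Big)^{1/2}\le L\Lambda\Big(\sum_{k\le J}s_k^2\Big)^{1/2}.$$

The law of $Z$ has Poincaré constant at most $\kappa L^2$, and two applications give $\|\widetilde f(Z)\|_2\le\kappa L^2\Lambda$. These bounds hold for every $B$, so

$$\delta_J(\xi)\le L\Big(\sum_{k\le J}s_k^2\Big)^{1/2}+\kappa L^2\|\xi\cdot R\|_2.$$

By (2) and (6),

$$E_\xi\,\delta_J(\xi)^2\le4eL^2m^2\ell J/r+2\kappa^3L^6e^{-2T/\kappa}.$$

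Choosing $T=\kappa\ell$ proves the result for $\nu=3$.

For standard Gaussian $W$, the map $P_t\Phi$ is $Le^{-t}$-Lipschitz. Then $\|A\|\le L$ for every $T$, and (4) holds with $m=5L^2$. Letting $T\to\infty$ proves the case $\nu=1$. ∎

*Proof of Theorem 2.2.* Work on $\mathcal E$, and put $\Delta^2=\sum_{k\le K}\delta_d(\xi_k)^2$. Proposition 2.1 gives $E_\xi\Delta^2\le300K\omega(d)$. We bound each quantity in terms of $\Delta$, applying (1) to the $d$-frame $(\eta,B)$.

(i) Let $p(u,v)$ be the density of $(U_\sigma,V_\sigma)$, and let $\rho=u+\nabla_u\log p$. This vector is square integrable because $p$ is a Gaussian convolution.

For $f_0\in C_c^\infty(\mathbb R^d)$, put $f(z)=Ef_0(\alpha z+\sigma G)$, where $\alpha=\sqrt{1-\sigma^2}$. For $c\in\mathbb R^K$, let $\partial_c$ denote differentiation along $(c,0)$. Integration by parts, first against $p$ and then in $G$, gives

$$E[(c\cdot\rho)f_0]=E[(c\cdot U_\sigma)f_0-\partial_cf_0]=\alpha E[(c\cdot U)f(U,V)-\partial_cf(U,V)].$$

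Moreover,

$$\nabla^2f(z)=\alpha^2\sigma^{-2}E[f_0(\alpha z+\sigma G)(GG^\top-I)].$$

Since $\operatorname{Var}(G^\top FG)\le2\|F\|_F^2$, it follows that

$$E\|\nabla^2f(U,V)\|_F^2\le2\sigma^{-4}Ef_0(U_\sigma,V_\sigma)^2.$$

By (1) and duality, $E(c\cdot\rho)^2\le2\sigma^{-4}\delta_d(\eta c)^2$.

Write $\xi_k=\eta c_k$. On $\mathcal E$ we have $\sum_kc_kc_k^\top\succeq I/2$, so $E|\rho|^2\le4\sigma^{-4}\Delta^2$. The Gaussian logarithmic Sobolev inequality, applied to each conditional law of $U_\sigma$ given $V_\sigma$, yields

$$H_\sigma(\eta,B)\le\tfrac12E|\rho|^2\le2\sigma^{-4}\Delta^2.\tag{7}$$

(ii) Let $e^{-\Psi}$ be the density of $(U,V)$. Put $\mathcal L f=\operatorname{tr}\nabla^2 f-\nabla\Psi\cdot\nabla f$ and $\rho=u-\nabla_u\Psi$. Fix a unit vector $c\in\mathbb R^K$ and let $h=c\cdot\rho$. Then $h$ is $\beta$-Lipschitz, and $\delta:=\delta_d(\eta c)\le\sqrt2\,\Delta$.

For $f\in C_c^\infty$, Bochner's identity and convexity give $E\|\nabla^2f\|_F^2\le E(\mathcal Lf)^2$. Hence (1) implies

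$$|E[hf]|\le\delta\|\mathcal Lf\|_2.$$

The space $C_c^\infty$ is a core for $\mathcal L$ when the density is positive and locally Lipschitz [25]. The inequality therefore holds for $f=(1-t\mathcal L)^{-1}h$, $t>0$. By the spectral theorem,

$$\|\mathcal Lf\|_2\le\|h\|_2/t,\qquad E[h(h-f)]\le tE|\nabla h|^2.$$

Thus $\|h\|_2^2\le\delta\|h\|_2/t+t\beta^2$. Optimizing over $t$ gives $\|h\|_2^2\le(2\beta)^{4/3}\delta^{2/3}$.

Sum over an orthonormal basis of $\mathbb R^K$ and use the logarithmic Sobolev inequality as before. This gives $H_0\le CK\beta^{4/3}\Delta^{2/3}$, and Jensen's inequality completes (ii).

(iii) Adding independent $N(0,t^2I)$ noise to a log-concave vector in $\mathbb R^d$ with identity covariance changes its law by at most $Cdt$ in total variation [17]. Apply this with $t=\sigma/\alpha$ and $\sigma\le1/2$ to $(U,V)$, to $V$ and to $\gamma_K$. By (7) and Pinsker's inequality, the distance in (iii) is at most

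$$Cd\sigma+C\sigma^{-2}\Delta.$$

Take expectations and choose $\sigma=d^{-1/3}\{K\omega(d)\}^{1/6}$. If this value exceeds $1/2$, the claim is trivial. ∎

*Proof of Proposition 2.3.* The variables $T_j=\sqrt{1-\sigma^2}Z_j+\sigma G_j$ are i.i.d., standardized and non-Gaussian. By Stein's characterization, there is a bounded smooth $\psi$ with bounded derivatives such that

$$E\psi(T_1)=0,\qquad s=E[T_1\psi(T_1)-\psi'(T_1)]\ne0.$$

Let $A$ index the $J$ largest values of $|\eta_j|$. Put $w=\sum_{j\in A}\eta_j^2$ and $\mu=\max_j|\eta_j|$. Choose a $J$-frame $B\perp\eta$ whose span contains $e_j-\eta_j\eta$ for all $j\in A$.

The pair $(U_\sigma,V_\sigma)$ has the law of $(x,B^\top T)$, where $x=\eta\cdot T$. The variable

$$h=\sum_{j\in A}\eta_j\psi(T_j-\eta_jx)$$

is a function of $B^\top T$. Taylor's formula gives

$$h=\sum_{j\in A}\eta_j\psi(T_j)-x\sum_{j\in A}\eta_j^2\psi'(T_j)+O(\mu wx^2).$$

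Since $E[x^2\psi'(T_j)]=E\psi'(T_1)+O(\eta_j^2)$, we obtain $E[xh]=w\{s+O(\mu)\}$. Independence and the Lipschitz property of $\psi$ give $\|x\|_4\le C$ and $\|h\|_4\le C\sqrt w$.

Under the product of the marginal laws, $xh$ has mean zero. Under both the joint law and the product law, its second moment is at most $Cw$. For any two laws $P$ and $P'$, the Cauchy–Schwarz inequality gives

$$|E_P\zeta-E_{P'}\zeta|^2\le2(E_P\zeta^2+E_{P'}\zeta^2)\int(\sqrt{dP}-\sqrt{dP'})^2,$$

and the integral is at most $\mathrm{KL}(P\|P')$. Consequently $I(U_\sigma;V_\sigma)\ge cw$ once $\mu$ is small enough.

Take $J$ disjoint blocks of $\lfloor r/J\rfloor$ coordinates. The maxima of $r\xi_j^2$ over the blocks have means at least $c\log(er/J)$ and second moments at most $C\log^2(er/J)$. By the Paley–Zygmund inequality, their sum exceeds $cJ\log(er/J)$ with probability bounded away from zero. Since $|\xi|\to1$ and $\mu\to0$ in probability, the first assertion follows.

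For uniform scores and $\sigma=0$, the vector $V$ reveals $Z_j-\eta_jU$ for $j\in A$. The constraints $|Z_j|\le\sqrt3$ then confine $U$ to an interval determined by $V$. Each endpoint is farther than $t$ from $U$ with probability at most

$$\exp\Big(-\frac t{2\sqrt3}\sum_{j\in A}|\eta_j|\Big).$$

With probability tending to one, $\sum_{j\in A}|\eta_j|\ge(J/r)\sum_j|\eta_j|\ge cJ/\sqrt r$. Hence the interval has length $o_P(1)$. ∎

*Proof of Proposition 2.4.* Let $\zeta_j$ be bounded i.i.d. variables with mean zero, variance one and $E\zeta_1^3>0$. Choose unit vectors $a_j$, $j\ge2$, supported on the first $j-1$ coordinates and dense in the unit sphere of $\ell_2$. Define

$$Z_1=\zeta_1,\qquad Z_j=\operatorname{sgn}(a_j\cdot Z)\,\zeta_j,$$

with $\operatorname{sgn}0=1$. Let $X=\sum_j2^{-j}Z_j\phi_j$ for an orthonormal basis $(\phi_j)$.

The scores are bounded martingale differences with conditional variance one. They are therefore orthonormal, and their unit linear combinations are uniformly sub-Gaussian. In the identity

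$$Z^\top AZ-\operatorname{tr}A=\sum_jA_{jj}(\zeta_j^2-1)+2\sum_jZ_j\sum_{i<j}A_{ij}Z_i,$$

each sum over $j$ has orthogonal terms. This proves the variance bound.

On the other hand,

$$E[(a_j\cdot Z)Z_j^3]=E\zeta_1^3\,E|a_j\cdot Z|\ge c>0.$$

Given a unit vector $\eta$, take a subsequence with $a_j\to\eta$. Let $b_j$ be the normalization of $e_j-\eta_j\eta$. Then $b_j\perp\eta$ and $|b_j-e_j|\to0$, so eventually $E[(\eta\cdot Z)(b_j\cdot Z)^3]\ge c/2$.

The centred bivariate laws satisfying this inequality and the sub-Gaussian bound form a weakly compact set containing no product law. By properties 1 and 3, $\mathcal V^2$ has a positive minimum on that set. ∎

*Proof of Theorem 3.1.* The procedure is affine equivariant, so we use the first $D_n$ coordinates of $Z$ in place of $\theta$. The following statements hold in probability.

(a) $\max_k\delta_1(\eta_k)\to0$, and the part of each $\eta_k$ beyond coordinate $D_n$ tends to zero in norm. This follows from Proposition 2.1, the bound on $P(\mathcal E^c)$ and the assumption on $Q_n$.

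(b) $\|\widehat\Sigma-I\|\to0$. By [22], the sample second moment matrix of isotropic vectors converges when $D_n/n\to0$, provided that $P(|\Pi Z|^2>t)\le Ct^{-2}$ for every orthogonal projection $\Pi$ and every $t>C\operatorname{rank}\Pi$. The Poincaré inequality gives this tail bound. The sample mean has expected squared norm $D_n/n$.

(c) For every $R$, the empirical characteristic function of $(Z_1,\ldots,Z_{D_n},Y)$ differs from its population value by $o(1)$, uniformly on the ball of radius $R$. Indeed, symmetrization and contraction, applied to sine and cosine, bound the expected supremum by $C_R\sqrt{D_n/n}$.

Passing to subsequences, assume that (a)–(c) hold almost surely, and fix such an outcome. It suffices to prove the conclusions along a further subsequence of any given subsequence.

Take finitely many bounded sequences $b_l\in\mathbb R^{D_n}$ with $\eta^\top b_l\to a_l$. Along a subsequence, $\big(\eta^\top Z,((I-P_n)b_l\cdot Z)_l\big)$ converges in law to some $(G,N)$. Apply (1) to sines and cosines of single projections. By (a), the limiting characteristic function satisfies

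$$\nabla_tf_{GN}(t,s)=-t\,f_{GN}(t,s).$$

Hence $G\sim\gamma_K$ is independent of $N$. By Condition 3 and (c), the empirical law of $((b_l\cdot Z)_l,Y)$ converges to that of

$$\big((a_l\cdot G+N_l)_l,\ Y^\circ\big),\qquad N\text{ independent of }(G,Y^\circ).\tag{8}$$

By (b) and property 3, the corresponding sample distance covariances converge as well.

Suppose inductively that $|\widehat b_j-\eta a_j|\to0$ for $j\le k$, where $a_1,\ldots,a_k\in\mathbb R^K$ are orthonormal. Put

$$Y_k=(Y^\circ,a_1\cdot G,\ldots,a_k\cdot G),\qquad v=\max_{|a|=1,\ a\perp a_1,\ldots,a_k}\mathcal V^2(a\cdot G,Y_k),$$

with $v=0$ if $k=K$.

If $k<K$, then $v>0$. Otherwise, by property 1 and characteristic functions, the whole projection of $G$ orthogonal to $a_1,\ldots,a_k$ would be independent of $Y_k$, contradicting Condition 3. By compactness and property 3, $v$ has a positive lower bound over all such $k$ and $a_1,\ldots,a_k$.

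By (b), along a subsequence $\eta^\top\widehat b_{k+1}\to a$, where $|a|\le1$ and $a\perp a_1,\ldots,a_k$. By (8) and property 2,

$$\limsup\widehat v_{k+1}\le|a|\,v.$$

For $k=K$ this proves $\widehat v_{K+1}\to0$.

For $k<K$, let $a^*$ attain $v$. Truncate $\eta a^*$ at $D_n$ and orthonormalize it against $\widehat b_1,\ldots,\widehat b_k$ in the sample inner product. By (a) and (b), this gives a feasible vector at distance $o(1)$ from $\eta a^*$. Thus $\liminf\widehat v_{k+1}\ge v$.

It follows that $|a|=1$ and $\widehat v_{k+1}\to v$. Since $|\widehat b_{k+1}|\to1$, we have $|\widehat b_{k+1}-\eta a|\to0$. This completes the induction and proves all the assertions. ∎
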